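# How Close to Anchor-proof? Sharp Bounds under a Common Presentation Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the anchoring model of Fioravanti and Terzopoulou, a voter approves an acceptable alternative when it beats everything she was shown earlier. They prove that only constant approval-based rules are anchor-proof, that is, unaffected by presentation orders. We determine how much of this impossibility survives when all voters see the same order, which a fully informed planner chooses and the rule does not observe. Throughout, preference profiles are counted uniformly.

Fix $m\ge3$ alternatives and let the number $n$ of voters grow. Among rules whose outcome is bounded away from being constant, the least fraction of profiles at which the order matters is
$$\left(1-1/m^2\right)^{n/m+O(\sqrt n)}.$$
The upper bound comes from an anonymous and neutral rule that infers the order from the ballots. The lower bound uses no axioms. If the planner may divide the voters between two orders, the fraction is instead bounded below independently of $n$.

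We also let $m$ grow, with $n\sim\lambda m^3\ln m$. For $\lambda>8$, one rule elects the true plurality winners under every common order at almost all profiles. For $0<\lambda<8$, every rule fails to do so at asymptotically at least half of the profiles.

## 1 Introduction

A voter who examines alternatives one at a time may judge each against the best she has seen so far. Fioravanti and Terzopoulou (2026a) show that no non-constant approval-based rule is immune to this behavior. Their proof lets a planner change the order shown to a single pivotal voter. In many elections, however, everybody receives the same list. A common order looks especially dangerous, since it pushes all ballots in the same direction. But it also leaves a trace that a rule can detect, as Example 1 shows.

**Example 1.** Thirteen voters find all of $x,y,z$ acceptable. Three have the ranking $(x,y,z)$, and each of the other five rankings is held by two voters. So $x$ has five first places, while $y$ and $z$ have four each. Approval voting elects whichever alternative is shown first. Under the order $(z,y,x)$ the ballots are as follows.

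| Ballot | $\{x,y,z\}$ | $\{x,z\}$ | $\{y,z\}$ | $\{z\}$ |
|---|---|---|---|---|
| Voters | 3 | 2 | 4 | 4 |

Now guess an order, and credit each ballot to its member that comes last in the guess. The correct guess gives $x,y,z$ the scores $5,4,4$. The guess $(z,x,y)$ gives $2,7,4$, and each remaining guess gives some alternative a score of zero. Choosing the guess with the most even scores therefore recovers every voter's favorite. By Proposition 1, this works for the present profile under all six orders. △

How rarely can such a method fail, and how many voters does it need?

**Our Contribution.** We consider the general domain of preferences and the tolerant domain, in which every alternative is acceptable. Put $b=1/m$ on the former and $b=1/(m-1)$ on the latter.

First, for fixed $m$, we construct rules that imitate any given function of the voters' favorites and that the common order can sway at a fraction at most $(1-b^2)^{n/m-o(n)}$ of the profiles (Theorem 1). We then prove that no rule bounded away from being constant has a better exponent (Theorem 2). The restriction to one order is essential: with two orders, the failure fraction of such a rule does not tend to zero (Proposition 2).

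Second, for growing $m$ and $n\sim\lambda m^3\ln m$ with $\lambda>0$, we show that $\lambda=8$ is the threshold for reproducing plurality under all common orders at almost all profiles (Theorem 3).

Our constructions serve to locate these limits. They rely on the near-equal plurality scores of most profiles and are not intended for lopsided electorates.

**Related Literature.** The model and the exact impossibility are due to Fioravanti and Terzopoulou (2026a), who also characterize the anchor-proof profiles of particular rules. In a sequel (2026b) they show that, with ranked ballots, the anchor-proof rules are exactly the tops-only ones. There they suggest restricting the admissible orders, or giving the order to the rule as an input. We follow the first suggestion and find that at most profiles the second is then unnecessary. Theorem 1 and Lemma 4 form an approximate counterpart of their characterization for approval ballots.

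Counting the profiles at which an axiom fails is the approach of quantitative social choice (Kalai, 2002; Friedgut et al., 2011). For Arrow's theorem and the Gibbard–Satterthwaite theorem, rules far from the trivial ones fail with at least constant and at least inverse-polynomial probability, respectively (Mossel, 2012; Mossel and Rácz, 2015). Under a common order, anchor-proofness is still impossible, yet the failure probability can be exponentially small.

Our proofs use several established ideas. Lemma 3 is a version of the tensorization argument of Witsenhausen (1975) for the common part of Gács and Körner (1973). The change of measure in Theorem 2 is the one behind the Chernoff–Stein lemma (Cover and Thomas, 2006). Theorem 3 uses standard balls-into-bins estimates (Mitzenmacher and Upfal, 2005).

**Roadmap.** Section 2 sets up the model. Section 3 finds the optimal exponent and treats two orders. Section 4 proves the threshold for the number of voters, and Section 5 concludes.

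## 2 Model

There are voters $N=\{1,\dots,n\}$ and a set $X$ of $m\ge3$ alternatives. A *preference* $p$ is a ranking of $X$ together with a threshold $t\in\{1,\dots,m\}$. Its $t$ best alternatives are *acceptable*, and its best one is $\mathrm{top}(p)$. The *general domain* contains all $m\cdot m!$ preferences. The *tolerant domain* contains those with $t=m$.

Unless stated otherwise, results hold for either domain $D$. We write $u$ for the uniform distribution on $D$, and $\Pr$ refers to a uniformly random profile $\boldsymbol p\in D^N$. Set
$$b=\begin{cases}1/m&\text{on the general domain,}\\ 1/(m-1)&\text{on the tolerant domain,}\end{cases}\qquad c=-\frac1m\ln(1-b^2).$$

Let $T_x\subseteq D$ be the set of preferences with top $x$. Let $E_{xy}\subseteq T_x$ contain those in which $y$ is second and acceptable. Then
$$u(T_x)=1/m,\qquad u(E_{xy})=b/m.$$
In a given profile, $\mathrm{plur}(x)$ and $n_{xy}$ count the voters in $T_x$ and $E_{xy}$. The *plurality winners* are the maximizers of $\mathrm{plur}$. We write $\mathrm{top}(\boldsymbol p)\in X^N$ for the vector of tops.

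### 2.1 Anchoring Mechanism

Shown the alternatives in the order $\sigma=(\sigma^1,\dots,\sigma^m)$, a voter with preference $p$ submits
$$A_{p,\sigma}=\{x: x\text{ is acceptable and preferred to all alternatives before it in }\sigma\}.$$
For a non-empty $A\subseteq X$, let $\mathrm{last}_\sigma(A)$ be the member of $A$ that comes last in $\sigma$. A voter approves her top and nothing shown after it, so
$$\mathrm{last}_\sigma(A_{p,\sigma})=\mathrm{top}(p).\tag{1}$$

Our first lemma describes what happens when ballots are read with the wrong order.

**Lemma 1.** For any orders $\sigma\ne\pi$ there are alternatives $x\neq y$, $x'\ne x$ and $y'\ne y$ such that
$$\{p:\mathrm{last}_\sigma(A_{p,\pi})=x\}\subseteq T_x\setminus E_{xx'},\qquad \{p:\mathrm{last}_\sigma(A_{p,\pi})=y\}\supseteq T_y\cup E_{y'y}.$$

*Proof.* Let $i<j$ be the first and last positions at which the orders differ. Put $x=\sigma^i$, $x'=\pi^i$, $y=\sigma^j$ and $y'=\pi^j$, and write $A=A_{p,\pi}$.

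Suppose that $\mathrm{last}_\sigma(A)=x$. Then $\mathrm{top}(p)$ is weakly before $x$ in $\sigma$ and, by (1), weakly after $x$ in $\pi$. Everything before $x$ in $\sigma$ is also before $x$ in $\pi$, so $\mathrm{top}(p)=x$. Moreover, $x'$ precedes $x$ in $\pi$ and follows it in $\sigma$. If $p\in E_{xx'}$, then $x'\in A$, which contradicts $\mathrm{last}_\sigma(A)=x$.

Now let $p\in T_y\cup E_{y'y}$. Since $y$ precedes $y'$ in $\pi$, we have $y\in A$. By (1), $A$ lies within the first $j$ alternatives of $\pi$. These are also the first $j$ alternatives of $\sigma$, so $\mathrm{last}_\sigma(A)=y$. ∎

For each pair $x\ne y$, fix two orders $\pi_{yx}=(\dots,y,x)$ and $\pi_{xy}=(\dots,x,y)$ that agree in their first $m-2$ positions. Our lower bounds rest on the difficulty of telling them apart.

**Lemma 2.** A preference with top outside $\{x,y\}$ gives the same ballot under $\pi_{yx}$ and $\pi_{xy}$, and this ballot contains neither $x$ nor $y$. The other preferences give the ballots below, where $R=R(p)\subseteq X\setminus\{x,y\}$. Under $u$, the set $R$ has the same conditional distribution in all four classes.

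| Class | Mass under $u$ | Ballot under $\pi_{yx}$ | Ballot under $\pi_{xy}$ |
|---|---|---|---|
| $T_x\setminus E_{xy}$ | $(1-b)/m$ | $R\cup\{x\}$ | $R\cup\{x\}$ |
| $E_{xy}$ | $b/m$ | $R\cup\{x,y\}$ | $R\cup\{x\}$ |
| $E_{yx}$ | $b/m$ | $R\cup\{y\}$ | $R\cup\{x,y\}$ |
| $T_y\setminus E_{yx}$ | $(1-b)/m$ | $R\cup\{y\}$ | $R\cup\{y\}$ |

*Proof.* The ballots follow from the definition. On the general domain, encode the threshold by inserting a marker into the ranking just below the last acceptable alternative. Given $T_x$, the other $m-1$ alternatives and the marker are in uniformly random order, and $E_{xy}$ says that $y$ comes first among them. This event is independent of the relative order of $X\setminus\{x,y\}$ and the marker. That relative order is uniform and determines $R$. The argument for $T_y$ is the same. On the tolerant domain, omit the marker. ∎

### 2.2 Voting Rules and Their Properties

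A *voting rule* $F$ maps each profile of non-empty ballots to a subset of $X$. It does not observe the order. It is *anonymous* if it is invariant under permuting the voters, and *neutral* if it commutes with permuting the alternatives. For a single order $\sigma$, write $\boldsymbol A_{\boldsymbol p,\sigma}=(A_{p_1,\sigma},\dots,A_{p_n,\sigma})$.

**Definition 1.** A rule $F$ is **commonly anchor-proof for $\boldsymbol p$** if $F(\boldsymbol A_{\boldsymbol p,\sigma})$ is the same for all $m!$ orders $\sigma$. Its **failure fraction** $\delta(F)$ is the fraction of profiles in $D^N$ for which this does not hold.

Thus the planner may choose the order after seeing the whole profile. A rule can make $\delta(F)$ small by almost always returning the same outcome, so we also measure its distance from such behavior.

**Definition 2.** The **variability** of $F$ is
$$v(F)=\max_\sigma\,\min_{W\subseteq X}\,\Pr\left[F(\boldsymbol A_{\boldsymbol p,\sigma})\ne W\right].$$

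Rules are *bounded away from being constant* if $v(F)\ge\varepsilon$ for some $\varepsilon>0$ independent of $n$.

## 3 Anchor-proofness under a Common Order

### 3.1 A Rule That Infers the Order

Given ballots $A_1,\dots,A_n$, the *$\sigma$-score* of $x$ is $|\{i:\mathrm{last}_\sigma(A_i)=x\}|$. The *spread* of $\sigma$ is the largest $\sigma$-score minus the smallest. By (1), the order actually used has spread
$$\Delta(\boldsymbol p)=\max_x\mathrm{plur}(x)-\min_x\mathrm{plur}(x),$$
whichever order it is.

**Definition 3.** Let $g:X^N\to2^X$ and $w\in[0,\infty]$. If a unique order $\sigma$ minimizes the spread, and its spread is at most $w$, the rule $F_{g,w}$ returns
$$g\big(\mathrm{last}_\sigma(A_1),\dots,\mathrm{last}_\sigma(A_n)\big).$$
Otherwise it returns $X$.

When $g$ is plurality, this rule is anonymous and neutral. We begin with a guarantee that involves no probability.

**Proposition 1.** If $\Delta(\boldsymbol p)<\min_{x\ne y}n_{xy}$, then $F_{g,\infty}$ returns $g(\mathrm{top}(\boldsymbol p))$ under every common order.

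*Proof.* By Lemma 1, each wrong order has spread at least
$$\big(\mathrm{plur}(y)+n_{y'y}\big)-\big(\mathrm{plur}(x)-n_{xx'}\big)>2\Delta(\boldsymbol p)-\Delta(\boldsymbol p)=\Delta(\boldsymbol p).$$
So the true order is the unique minimizer, and (1) applies. ∎

A finite $w$ makes the rule return $X$ when the scores are uneven. It then rarely acts on a wrong guess.

**Theorem 1.** For all $n$, $g$ and finite $w$,
$$\delta(F_{g,w})\le (m!)^2\,3^w e^{-cn}.$$
Moreover, $F_{g,w}$ returns $g(\mathrm{top}(\boldsymbol p))$ under every common order, except at a fraction at most $(m!)^23^we^{-cn}+2me^{-w^2/(2n)}$ of the profiles.

*Proof.* Call $\boldsymbol p$ *misleading* if, for some $\sigma\ne\pi$, the spread of $\sigma$ on $\boldsymbol A_{\boldsymbol p,\pi}$ is at most $w$. Suppose that $\boldsymbol p$ is not misleading. If $\Delta(\boldsymbol p)\le w$, the outcome is $g(\mathrm{top}(\boldsymbol p))$ under every order. If $\Delta(\boldsymbol p)>w$, it is $X$ under every order. In both cases the rule is commonly anchor-proof for $\boldsymbol p$.

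To count misleading profiles, fix $\sigma\neq\pi$ and take $x,y$ from Lemma 1. Define independent variables
$$Z_i=\begin{cases}1/(1-b)&\text{if }\mathrm{last}_\sigma(A_{p_i,\pi})=x,\\ 1/(1+b)&\text{if }\mathrm{last}_\sigma(A_{p_i,\pi})=y,\\ 1&\text{otherwise.}\end{cases}$$
Lemma 1 gives
$$\mathbb E Z_i\le1+\frac{1-b}m\cdot\frac b{1-b}-\frac{1+b}m\cdot\frac b{1+b}=1.$$
If the spread of $\sigma$ is at most $w$, all $\sigma$-scores are within $w$ of their average $n/m$. Since $b\le1/2$, we then have
$$\prod_iZ_i\ge(1-b)^{-(n/m-w)}(1+b)^{-(n/m+w)}\ge 3^{-w}e^{cn}.$$
Markov's inequality and a union bound over $(\sigma,\pi)$ prove the first claim. The second follows because Hoeffding's inequality gives $\Pr[\Delta(\boldsymbol p)>w]\le2me^{-w^2/(2n)}$. ∎

For fixed $m$ and $w=\sqrt n\ln n$, the rule agrees with $g$ at almost all profiles and has failure fraction at most $e^{-cn+o(n)}$.

### 3.2 A Matching Lower Bound for All Rules

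A rule need not identify the order, or even the voters' tops. One might therefore hope that a coarser rule would fail much less often. The next theorem excludes this.

**Theorem 2.** For every $m\ge3$ and $\varepsilon>0$ there is a constant $K$ such that, for all $n$, every voting rule with $v(F)\ge\varepsilon$ satisfies
$$\delta(F)\ge e^{-cn-K\sqrt n}.$$

The proof has three stages. A rule that rarely fails depends essentially on the tops alone. If it fails more rarely than the bound allows, it cannot distinguish a top $x$ from a top $y$. Since this holds for all pairs, the rule is nearly constant.

Let $(\Omega,\mu)$ be a finite probability space with full support. For a map $a$ on $\Omega$ and a map $\varphi$ on $\Omega^n$, define
$$d_\mu(\varphi;a)=\min_g\ \mu^n\big[\varphi(\omega)\ne g(a(\omega_1),\dots,a(\omega_n))\big].$$

**Lemma 3.** Let $a_0,\dots,a_r$ be maps on $\Omega$. Suppose that a function on $\Omega$ factors through each of $a_1,\dots,a_r$ if and only if it factors through $a_0$. Then there is a constant $C$, independent of $n$ and $\varphi$, such that
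$$d_\mu(\varphi;a_0)\le C\sum_{j=1}^r d_\mu(\varphi;a_j).$$

*Proof.* Let $P_j$ be conditional expectation given $a_j$, an orthogonal projection on $L^2(\mu)$. Put $M=P_r\cdots P_1$. This operator is the identity on the range $H$ of $P_0$, and it preserves $H^\perp$. If $\|Mf\|=\|f\|$, then each of $P_1,\dots,P_r$ in turn fixes $f$, so $f\in H$. By finite dimensionality, $M$ has norm $\gamma<1$ on $H^\perp$.

The space $L^2(\mu^n)$ is the orthogonal sum of the $n$-fold tensor products of $H$ and $H^\perp$. Each summand is invariant under $M^{\otimes n}$, which has norm at most $\gamma$ on all of them except $H^{\otimes n}$. Hence
$$(1-\gamma)\|f-P_0^{\otimes n}f\|\le\|f-M^{\otimes n}f\|\le\sum_{j=1}^r\|f-P_j^{\otimes n}f\|,\tag{2}$$
where the second inequality follows by telescoping.

Let $f_W$ be the indicator of $\varphi=W$. For a given $j$, put $q_W=P_j^{\otimes n}f_W$. Then
$$\sum_W\|f_W-q_W\|^2=\mathbb E\Big[1-\sum_Wq_W^2\Big],\qquad d_\mu(\varphi;a_j)=\mathbb E\big[1-\max_Wq_W\big].$$
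As $(\max_W q_W)^2\le\sum_W q_W^2\le\max_W q_W$, the first quantity lies between the second and twice the second. Squaring (2) for each $f_W$ and summing gives the claim with $C=2r/(1-\gamma)^2$. ∎

For the rest of this section, given $F$, let $B$ be the set of profiles for which it is not commonly anchor-proof. Put $\varphi(\boldsymbol p)=F(\boldsymbol A_{\boldsymbol p,\sigma_0})$, where $\sigma_0$ attains the maximum in Definition 2.

**Lemma 4.** For every distribution $\mu$ with full support on $D$ there is a constant $C$, independent of $n$ and $F$, such that $d_\mu(\varphi;\mathrm{top})\le C\mu^n(B)$.

*Proof.* Consider the $m!$ maps $a_\sigma(p)=A_{p,\sigma}$. By (1), the map $\mathrm{top}$ factors through each of them. Conversely, a function that factors through all of them is constant on $T_x$, because all preferences in $T_x$ give the ballot $\{x\}$ when $x$ is shown first. Outside $B$ we have $\varphi(\boldsymbol p)=F(\boldsymbol A_{\boldsymbol p,\sigma})$, so $d_\mu(\varphi;a_\sigma)\le\mu^n(B)$. Apply Lemma 3. ∎

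An *$\{x,y\}$-link* is a random pair of preferences $(p,q)$ with the following properties:

- $p$ has distribution $u$, and the distribution of $q$ has full support on $D$;
- the support of $(\mathrm{top}(p),\mathrm{top}(q))$ consists of all pairs $(z,z)$ and of one or both of $(x,y)$ and $(y,x)$.

Taking $n$ independent copies of a link gives two profiles $\boldsymbol p$ and $\boldsymbol q$.

**Lemma 5.** Fix a link for each pair of alternatives. There is a constant $C$, independent of $n$ and $F$, with the following property. If, for each link, the event
$$\boldsymbol p\notin B,\qquad\boldsymbol q\notin B,\qquad\varphi(\boldsymbol p)=\varphi(\boldsymbol q)$$
has probability at least $1-\eta$, then $v(F)\le C\eta$.

*Proof.* Implicit constants depend only on the links. Lemma 4 gives a function $g$ with $\varphi(\boldsymbol p)=g(\mathrm{top}(\boldsymbol p))$ except with probability $O(\eta)$. For the $\{x,y\}$-link it also gives a function $g'$ with $\varphi(\boldsymbol q)=g'(\mathrm{top}(\boldsymbol q))$ except with probability $O(\eta)$. Thus $g(\mathrm{top}(\boldsymbol p))=g'(\mathrm{top}(\boldsymbol q))$ except with probability $O(\eta)$.

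Let $a_{xy}$ be the map on $X$ that identifies $x$ with $y$ and keeps all other alternatives distinct. On the support of $(\mathrm{top}(p),\mathrm{top}(q))$, a function factors through both coordinates exactly when it factors through $a_{xy}(\mathrm{top}(p))$. Applying Lemma 3 on this support to the function $g(\mathrm{top}(\boldsymbol p))$, we obtain $d(g;a_{xy})=O(\eta)$ under the uniform distribution on $X$.

A function on $X$ that factors through every $a_{xy}$ is constant. One more application of Lemma 3 shows that $g$, and hence $\varphi$, equals a constant except with probability $O(\eta)$. ∎

*Proof of Theorem 2.* Fix $x\ne y$. Define distributions $\mu$ and $\nu$ on $D$ by the following densities with respect to $u$. Both densities equal $1$ outside $T_x\cup T_y$.

| | $T_x\setminus E_{xy}$ | $E_{xy}$ | $E_{yx}$ | $T_y\setminus E_{yx}$ |
|---|---|---|---|---|
| $\mu$ | $1$ | $1$ | $\frac1{1+b}$ | $\frac1{1-b^2}$ |
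| $\nu$ | $\frac1{1-b}$ | $\frac1{1+b}$ | $\frac1{1+b}$ | $\frac1{1+b}$ |

Each gives $T_x\cup T_y$ mass $2/m$, so both are probability distributions. They have three useful properties.

(i) *Under an order $\tau$ that starts with $y$, the distributions $u$ and $\mu$ induce the same distribution of ballots.* They differ only inside $T_y$, which has mass $1/m$ under both and always gives the ballot $\{y\}$.

(ii) *The ballots of $\mu$ under $\pi_{xy}$ have the same distribution as those of $\nu$ under $\pi_{yx}$.* By Lemma 2, in both cases the ballot meets $\{x,y\}$ in $\{x\}$, $\{x,y\}$ or $\{y\}$ with respective probabilities
$$\frac1m,\qquad\frac b{m(1+b)},\qquad\frac1{m(1+b)}.$$
The densities are constant on each class, so $R$ has the same conditional distribution throughout. Ballots containing neither alternative have the same probabilities as under $u$.

(iii) *The relative entropies of $\mu$ and $\nu$ with respect to $u$ are at most $c$.* Indeed,
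$$\mathbb E_\nu\ln\frac{\nu}{u}=\frac1m\ln\frac1{1-b}+\frac1m\ln\frac1{1+b}=c,\qquad \mathbb E_\mu\ln\frac\mu u\le\frac1{m(1+b)}\ln\frac1{1-b^2}\le c.$$

We now build a link. Draw $p$ from $u$. Draw $r$ from $\mu$ conditioned on $A_{r,\tau}=A_{p,\tau}$. Finally, draw $q$ from $\nu$ conditioned on $A_{q,\pi_{yx}}=A_{r,\pi_{xy}}$. By (i) and (ii), $r$ and $q$ have distributions $\mu$ and $\nu$.

By (1), $\mathrm{top}(p)=\mathrm{top}(r)$. Also $\mathrm{top}(r)=\mathrm{top}(q)$, unless their shared ballot contains both $x$ and $y$, in which case these tops are $y$ and $x$. That case has positive probability, as does each pair of tops $(z,z)$. So $(p,q)$ is an $\{x,y\}$-link.

Take $n$ independent copies of $(p,r,q)$. If none of $\boldsymbol p,\boldsymbol r,\boldsymbol q$ lies in $B$, then
$$\varphi(\boldsymbol p)=F(\boldsymbol A_{\boldsymbol p,\tau})=F(\boldsymbol A_{\boldsymbol r,\tau})=F(\boldsymbol A_{\boldsymbol r,\pi_{xy}})=F(\boldsymbol A_{\boldsymbol q,\pi_{yx}})=\varphi(\boldsymbol q).$$

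Suppose that $\delta(F)<e^{-cn-K\sqrt n}$, and let $\rho\in\{u,\mu,\nu\}$. Under $\rho^n$, the variable $\ln(\rho^n/u^n)$ has mean at most $cn$ by (iii). Its variance is at most $Vn$, where $V$ depends only on $m$. Chebyshev's inequality gives
$$\rho^n(B)\le\rho^n\Big[\ln\frac{\rho^n}{u^n}>cn+\frac{K\sqrt n}2\Big]+e^{cn+K\sqrt n/2}\,\delta(F)\le\frac{4V}{K^2}+e^{-K/2}.$$
This holds for every pair $x,y$. Lemma 5 yields $v(F)\le3C(4V/K^2+e^{-K/2})$, with $C$ depending only on $m$. For $K$ large enough this is below $\varepsilon$, a contradiction. ∎

The two theorems determine the optimal failure fraction.

**Corollary 1.** Fix $m\ge3$ and $0<\varepsilon<1-1/m$. As $n\to\infty$,
$$\min\{\delta(F):v(F)\ge\varepsilon\}=e^{-cn+O(\sqrt n)}=(1-b^2)^{n/m+O(\sqrt n)}.$$
The same holds when the minimum is restricted to anonymous and neutral rules.

*Proof.* Theorem 2 gives the lower bound. Under plurality, each singleton outcome has probability at most $1/m$, and the probability of a tie tends to zero. Apply Theorem 1 to plurality with $w=K'\sqrt n$, where $2me^{-K'^2/2}<1-1/m-\varepsilon$. For large $n$, the resulting rule has variability at least $\varepsilon$. ∎

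Theorem 2 also strengthens Theorem 1 of Fioravanti and Terzopoulou (2026a): individual orders are not needed for the exact impossibility.

**Corollary 2.** A rule that is commonly anchor-proof for every profile of the general domain is constant.

*Proof.* If $\delta(F)=0$, Theorem 2 gives $v(F)=0$. Every non-empty ballot $A$ arises under any given order $\sigma$: let exactly the members of $A$ be acceptable, and rank them in the reverse of $\sigma$. So $F$ is constant. ∎

**Remark 1.** On the general domain, Corollary 1 remains true if we also require *unanimity*: when some alternatives are approved by everyone, exactly those win. Imposing this on a rule affects only profiles with an alternative acceptable to all voters. Their fraction is at most $m\big(\frac{m+1}{2m}\big)^n\le m(2/3)^n$, which is negligible since $e^{-c}\ge(8/9)^{1/3}$. On the tolerant domain, by contrast, unanimity makes the first alternative shown the sole winner whenever every alternative is someone's top. △

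### 3.3 Two Presentation Orders

Suppose now that the planner chooses two orders and assigns one of them to each voter. The rule observes neither the orders nor the assignment. Let $\delta_2(F)$ be the fraction of profiles at which these choices can affect the outcome.

**Proposition 2.** For every $m\ge3$ there is $\kappa>0$ such that $\delta_2(F)\ge\kappa\,v(F)$ for all $n$ and all rules $F$.

*Proof.* Fix $x\ne y$. Draw $p$ from $u$ and, independently, $\sigma$ uniformly from $\{\pi_{xy},\pi_{yx}\}$. Draw $(q,\sigma')$ from the same distribution conditioned on $A_{q,\sigma'}=A_{p,\sigma}$. Then $q$ has distribution $u$, and Lemma 2 shows that $(p,q)$ is an $\{x,y\}$-link.

Take $n$ independent copies. With probability at least $1-2\delta_2(F)$, the planner can affect the outcome at neither $\boldsymbol p$ nor $\boldsymbol q$. Both profiles then lie outside $B$. They produce identical ballots under the sampled assignments, so $\varphi(\boldsymbol p)=\varphi(\boldsymbol q)$. Apply Lemma 5. ∎

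## 4 The Size of the Electorate

Since $c\sim m^{-3}$, the results above suggest that roughly $m^3$ voters are needed to undo a common order. For plurality we find the precise threshold. Say that $F$ *reproduces plurality at $\boldsymbol p$* if it returns the set of plurality winners of $\boldsymbol p$ under every common order.

**Theorem 3.** Fix $\lambda>0$ and let $m\to\infty$.

(a) If $\lambda>8$ and $n\ge\lambda m^3\ln m$, then $F_{g,\infty}$, with $g$ being plurality, reproduces plurality at a fraction $1-o(1)$ of the profiles.

(b) If $\lambda<8$ and $n\sim\lambda m^3\ln m$, then every rule fails to reproduce plurality at a fraction at least $1/2-o(1)$ of the profiles.

We use Bernstein's inequality: a binomial variable with mean $\theta$ deviates from $\theta$ by at least $d$ with probability at most $2\exp\big(-d^2/(2\theta+2d/3)\big)$.

### 4.1 Above the Threshold

*Proof of Theorem 3(a).* Choose $\eta\in(0,1)$ with $(1-\eta)^2\lambda>8$, and put $d=(1-\eta)n/m^2$. A given plurality score deviates from $n/m$ by at least $d/2$ with probability at most
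$$m^{-(1-\eta)^2\lambda/8+o(1)}=o(1/m).$$
Each $n_{xy}$ has mean at least $n/m^2$, so it is at most $d$ with probability at most $2e^{-\eta^2n/(3m^2)}=o(1/m^2)$. Hence $\Delta(\boldsymbol p)<d<\min_{x\ne y} n_{xy}$ with probability $1-o(1)$, and Proposition 1 applies. ∎

### 4.2 Below the Threshold

The planner shows the plurality winner $x$ last. Just before it she places an alternative $y$ that will receive almost the same number of approvals. The resulting ballots are about equally likely to have come from the opposite order, with $y$ as the plurality winner. The condition $\lambda<8$ ensures that many such $y$ exist.

*Proof of Theorem 3(b).* Put $L=m\ln m$, $h=\lfloor m/\ln m\rfloor$ and $\alpha=\sqrt{2\lambda}$. Since $0<\lambda<8$, we have $|\alpha-\lambda|<\alpha$. Choose $\eta>0$ with
$$|\alpha-\lambda|+\eta<\alpha,\qquad(\alpha-\eta)^2>3\lambda/2.$$
Let $J$ be the set of integers within $\eta L$ of $n/m+\alpha L$.

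We use two standard facts. First, if the number of voters is Poisson with mean $n$, the counts of disjoint preference classes are independent Poisson variables. Conditioning on exactly $n$ voters multiplies the probability of an event by at most $e\sqrt n$.

Second, let $\theta\sim\lambda m^2\ln m$, and let $k=\theta+sL$ be an integer with $s$ bounded. Stirling's formula gives, uniformly,
$$\Pr[\mathrm{Poi}(\theta)=k]=m^{-1-s^2/\alpha^2+o(1)}.\tag{3}$$
Consecutive probabilities in this range have ratio $1+O(1/m)$. So moving $k$ by at most $h$ changes the probability by a factor $1+o(1)$.

**Step 1: with probability $1-o(1)$ the plurality winner is unique and its score lies in $J$.**

By Bernstein's inequality, a given score exceeds $\max J$ with probability at most $m^{-(\alpha+\eta)^2/\alpha^2+o(1)}=o(1/m)$.

In the Poisson model, summing (3) over the $m$ smallest elements of $J$ shows that a given score lies in $J$ with probability at least $m^{-1+\beta}$, for some fixed $\beta>0$. With $n$ voters, the probability that no score lies in $J$ is therefore at most $e\sqrt n\exp(-m^\beta)=o(1)$.

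Two given scores sum to at least $2\min J$ with probability at most $m^{-(\alpha-\eta)^2/\lambda+o(1)}\le m^{-3/2}$. Given such a sum $k$, they are equal with probability at most $k^{-1/2}\le1/m$. A union bound over pairs excludes ties in $J$.

**Step 2: counting the alternatives that can be confused with the winner.**

Let $S_{xy}=\mathrm{plur}(y)+n_{xy}$. Under $\pi_{yx}$, alternative $x$ receives $\mathrm{plur}(x)$ approvals and $y$ receives $S_{xy}$. For fixed $x$, the classes $T_y\cup E_{xy}$ with $y\neq x$ are disjoint. In the Poisson model the $S_{xy}$ are thus independent, with mean
$$\theta=n(1+b)/m=n/m+(\lambda+o(1))L.$$
For integers $k$ within distance $h$ of $J$, set
$$f(k)=(m-1)\Pr[k\le\mathrm{Poi}(\theta)\le k+h].$$
Here $|k-\theta|\le(|\alpha-\lambda|+\eta+o(1))L$, so (3) gives $f(k)\ge m^\gamma$ for some fixed $\gamma>0$. Moreover, $f(k')=(1+o(1))f(k)$ whenever $|k-k'|\le h$.

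Call a profile *regular* if, for every $x$ and every such $k$,
$$\Big|\,|\{y\ne x:k\le S_{xy}\le k+h\}|-f(k)\Big|\le m^{-\gamma/4}f(k).$$
In the Poisson model this count is binomial with mean $f(k)$, so each condition fails with probability at most $2\exp(-m^{\gamma/2}/3)$. There are polynomially many conditions. Hence a profile of $n$ voters is irregular with probability $o(1/m)$.

**Step 3: ambiguous ballots.**

Write $\mathrm{app}(z)$ for the number of ballots containing $z$. Let $\mathcal A_{xy}$ be the set of ballot profiles in which $x$ alone has the highest $\pi_{yx}$-score and
$$\mathrm{app}(x)\in J,\qquad\mathrm{app}(x)\le\mathrm{app}(y)\le\mathrm{app}(x)+h.$$

In such a profile, $y$ alone has the highest $\pi_{xy}$-score. To see this, let $j$ ballots contain both alternatives. The $\pi_{yx}$-scores of $x$ and $y$ are $\mathrm{app}(x)$ and $\mathrm{app}(y)-j$, so $j>0$. Their $\pi_{xy}$-scores are $\mathrm{app}(x)-j$ and $\mathrm{app}(y)$. All other scores are unchanged and smaller than $\mathrm{app}(x)$.

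Let $Q_{yx}$ and $Q_{xy}$ be the distributions of the ballot profile under $\pi_{yx}$ and $\pi_{xy}$. By Lemma 2, every $\boldsymbol A\in\mathcal A_{xy}$ satisfies
$$Q_{yx}(\boldsymbol A)=(1-b)^{\mathrm{app}(x)-\mathrm{app}(y)}Q_{xy}(\boldsymbol A)\le(1-b)^{-h}Q_{xy}(\boldsymbol A)=(1+o(1))Q_{xy}(\boldsymbol A).\tag{4}$$

**Step 4: double counting.**

Put $w_{xy}(\boldsymbol A)=1/f(\mathrm{app}(x))$ on $\mathcal A_{xy}$, and $w_{xy}=0$ elsewhere. Summing over ordered pairs, define
$$Y(\boldsymbol p)=\sum_{x\ne y}w_{xy}(\boldsymbol A_{\boldsymbol p,\pi_{yx}}),\qquad Y'(\boldsymbol p)=\sum_{x\ne y}w_{xy}(\boldsymbol A_{\boldsymbol p,\pi_{xy}}).$$

A term of $Y$ is non-zero exactly when $x$ is the unique plurality winner, its score $k$ lies in $J$, and $S_{xy}\in[k,k+h]$. A term of $Y'$ is non-zero only when $y$ is the unique plurality winner and, for its score $k$, we have $S_{yx}\in[k-h,k]\cap J$.

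It follows that $Y,Y'\le m$ always. By Step 2, $Y,Y'\le1+o(1)$ at regular profiles. Steps 1 and 2 together give $\mathbb EY\ge1-o(1)$.

Let $B^*$ be the set of profiles at which $F$ fails to reproduce plurality, and let $\boldsymbol A\in\mathcal A_{xy}$. If $F(\boldsymbol A)\ne\{x\}$, every profile that produces $\boldsymbol A$ under $\pi_{yx}$ lies in $B^*$. If $F(\boldsymbol A)=\{x\}$, every profile that produces $\boldsymbol A$ under $\pi_{xy}$ lies in $B^*$. Splitting the sum into these two cases and using (4) in the second, we get
$$1-o(1)\le\mathbb EY=\sum_{x\ne y}\sum_{\boldsymbol A}w_{xy}(\boldsymbol A)Q_{yx}(\boldsymbol A)\le\mathbb E[Y\mathbf 1_{B^*}]+(1+o(1))\,\mathbb E[Y'\mathbf 1_{B^*}].$$
The right-hand side is at most $2\Pr[B^*]+o(1)$, which proves the claim. ∎

## 5 Conclusion

Restricting the planner to a common order leaves exact anchor-proofness impossible, but it allows a rule to confine her influence to exponentially few profiles. For rules bounded away from being constant, the optimal rate on the general domain is $-\frac1m\ln(1-1/m^2)$ per voter, and anonymity, neutrality and unanimity do not reduce it. Hidden variation between just two orders destroys this possibility.

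Several questions remain. We do not know whether the fraction $1/2$ in Theorem 3(b) can be raised to $1$. That theorem concerns plurality, and coarser functions of the tops may need fewer voters. Finally, our sharp bounds count profiles uniformly. It would be useful to know for which families of preference distributions a single rule can separate the effect of the order from the popularity of the alternatives.

## References

Cover, T. M. and Thomas, J. A. (2006). *Elements of Information Theory*, 2nd edition. Wiley.

Fioravanti, F. and Terzopoulou, Z. (2026a). Anchor-proofness in voting. arXiv:2602.04494.

Fioravanti, F. and Terzopoulou, Z. (2026b). Anchor-proofness in voting with ranked ballots. arXiv:2610.10316.

Friedgut, E., Kalai, G., Keller, N., and Nisan, N. (2011). A quantitative version of the Gibbard–Satterthwaite theorem for three alternatives. *SIAM Journal on Computing*, 40(3):934–952.

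Gács, P. and Körner, J. (1973). Common information is far less than mutual information. *Problems of Control and Information Theory*, 2(2):149–162.

Kalai, G. (2002). A Fourier-theoretic perspective on the Condorcet paradox and Arrow's theorem. *Advances in Applied Mathematics*, 29(3):412–426.

Mitzenmacher, M. and Upfal, E. (2005). *Probability and Computing*. Cambridge University Press.

Mossel, E. (2012). A quantitative Arrow theorem. *Probability Theory and Related Fields*, 154:49–88.

Mossel, E. and Rácz, M. Z. (2015). A quantitative Gibbard–Satterthwaite theorem without neutrality. *Combinatorica*, 35(3):317–387.

Witsenhausen, H. S. (1975). On sequences of pairs of dependent random variables. *SIAM Journal on Applied Mathematics*, 28(1):100–113.
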